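# vL-BFGS: A Value-corrected L-BFGS with Optimal Superlinear Convergence at Any Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton methods are attractive because they converge superlinearly, but their guarantees drop to linear when each iteration sees only a fresh mini-batch of fixed size. Niu et al. (2023) prove such a linear rate for mL-BFGS under smoothness and the Polyak-Łojasiewicz (PL) condition. In this paper, we propose vL-BFGS, which adds a correction built from the loss values of the forward pass. It keeps their linear rate in expectation, up to an arbitrarily small fraction of the exponent. If the sample losses are twice continuously differentiable and the history length covers the Hessian rank $r$ at the minimizers, it also converges superlinearly almost surely, even with batch size one. For Lipschitz Hessians, condition number $\kappa$ and batch size $b$, a tuned version reaches loss $\epsilon$ in
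$$(1+o(1))\,\frac{r}{1-(1-1/\kappa)^b}\,\log_2\log\frac1\epsilon$$
iterations, whatever the size of the dataset. We prove a lower bound that matches this count, including its leading constant. We also show that the worst-case rate is only linear without loss values or without per-sample regularity.

## 1 Introduction

Training a model on $N$ samples amounts to solving
$$\min_{\theta\in\mathbb R^d}\ \mathcal L(\theta):=\frac1N\sum_{i=1}^N\ell_i(\theta),\tag{1}$$
where $\ell_i\ge0$ is the loss on sample $i$.

Quasi-Newton (QN) methods learn curvature from changes in the gradient, and sampling noise corrupts these changes. The mL-BFGS method of Niu et al. (2023) reduces the noise by momentum. Its main theorem gives a linear rate, so $O(\log(1/\epsilon))$ iterations suffice for loss $\epsilon$. Its authors point out that nothing faster has been observed for stochastic L-BFGS.

Later analyses of stochastic gradient descent (SGD) sharpen the contraction factor but remain linear (Liu et al., 2023; Kassing & Kruse, 2026). Existing superlinear guarantees use growing batches, exact gradients, or storage for every sample. To our knowledge, none covers a method that only runs one forward and backward pass on each fresh mini-batch.

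We close this gap with vL-BFGS. Near a minimizer, the loss and gradient of one mini-batch give a linear equation for that minimizer, and the random mini-batch Hessian cancels from the equation. The method collects about $r$ independent equations, selects them with an L-BFGS matrix, and solves them.

The paper makes three contributions:

1. We upgrade the linear guarantee for mL-BFGS to almost sure superlinear convergence at every batch size. Convexity and isolated minimizers are not required (Theorem 1).

2. We give an explicit $O(\log\log(1/\epsilon))$ iteration bound that is independent of $N$. Its warmup depends only logarithmically on $d$ (Theorem 2).

3. We prove that the leading term of this bound is exactly optimal among all randomized methods, and that loss values and per-sample regularity are both needed (Theorem 3).

## 2 Preliminaries

In one *iteration*, a method chooses a point. Then $b$ indices are drawn uniformly with replacement, and the method receives their average loss $f$ and average gradient $g$ at that point.

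An mL-BFGS step has the form $\theta_{t+1}=\theta_t-\eta\hat Hg_t$. The matrix $\hat H$ is built from history pairs $(s,y)$ by the BFGS rule
$$H\leftarrow\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.\tag{2}$$
Niu et al. work under the following conditions.

**AS 1.** $\mathcal L$ is of class $C^2$.

**AS 2.** Each $\nabla\ell_i$ is $\Lambda$-Lipschitz.

**AS 3.** $\|\nabla\mathcal L(\theta)\|^2\ge\lambda\mathcal L(\theta)$ for all $\theta$, where $\lambda>0$.

We exclude the case $\mathcal L\equiv0$ and write
$$\mu=\lambda/2,\qquad \kappa=\Lambda/\mu,\qquad q=1-(1-1/\kappa)^b .$$
Decreasing $\lambda$ if needed, we take $\kappa>1$. The number $q$ is of order $\min(1,b/\kappa)$.

Suppose that $\hat H$ is fixed before the batch is drawn and that $\xi I\preceq\hat H\preceq\Xi I$. Theorem 2 of Niu et al., in conditional form, states that
$$E[\mathcal L(\theta_{t+1})\mid\text{past}]\le\alpha\mathcal L(\theta_t),\qquad\alpha=1-\eta\lambda\xi+\eta^2\Lambda^2\Xi^2 .\tag{3}$$
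This follows from smoothness, AS 3 and $\|\nabla\ell_i\|^2\le2\Lambda\ell_i$. We fix $\eta$ with $\alpha<1$ and call such a step a *base step*.

**Remark 1.** We keep the spectral bounds as a hypothesis, because the damping in mL-BFGS controls only $s^Ty/s^Ts$. For $s=(1,0)$ and $y=(1,a)$ this ratio is one, yet $\hat Hy=s$ forces an eigenvalue at most $1/(1+a^2)$. The choice $\hat H=I$, $\eta=\lambda/(2\Lambda^2)$ always qualifies and gives $\alpha=1-\kappa^{-2}$.

Let $S=\{\mathcal L=0\}$ and $D(x)=\operatorname{dist}(x,S)$. The next lemma collects known geometry of PL functions (cf. Karimi et al., 2016; Rebjock & Boumal, 2025).

**Lemma 1.** *Under AS 2–3, $S$ is nonempty, $\mathcal L\ge\frac\mu2D^2$, and $\ell_i\le\frac\Lambda2D^2\le\kappa\mathcal L$. Under AS 1–3, $\nabla^2\mathcal L$ has the same rank $r\ge1$ throughout $S$, and its nonzero eigenvalues there are at least $\mu$. Moreover, if $\theta^*\in S$ is nearest to $x$, then $x-\theta^*$ lies in the range of $\nabla^2\mathcal L(\theta^*)$.*

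## 3 vL-BFGS

vL-BFGS rests on two techniques. The first turns each mini-batch into an accurate equation for a minimizer. The second selects a short, well-conditioned list of these equations. We fix a tolerance $\tau\in(0,1/4]$ and a history length $M\ge1$, and set
$$\sigma=\frac{\tau^2\mu}{4b\sqrt d},\qquad R=\frac{8\Lambda}{\sigma}=\frac{32b\kappa\sqrt d}{\tau^2},\qquad\gamma=\frac\sigma4R^{-1/\tau}.$$

### 3.1 Value-based Equations: Cancel the Sampling Noise

Every sample loss vanishes on $S$. Suppose first that a mini-batch loss equals $\frac12(z-\theta^*)^TA(z-\theta^*)$. Its value and gradient at $z$ then satisfy Euler's identity
$$\langle g,z-\theta^*\rangle=2f.\tag{4}$$
This equation is linear in $\theta^*$ and holds for every $A$. Equations from different mini-batches can therefore be combined without averaging.

**Analysis -** For $C^2$ sample losses, let $w(x,\delta)$ be the maximum of $\|\nabla^2\ell_i(\theta)-\nabla^2\ell_i(\theta')\|$ over all $i$ and all $\theta,\theta'$ within distance $\delta$ of $x$. This quantity controls the error in Eq (4).

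**Lemma 2.** *Let $\theta^*\in S$ and $z$ be within distance $\delta$ of $x$, and put $w=w(x,\delta)$. If a mini-batch loss has Hessian $A$ at $\theta^*$, and value $f$ and gradient $g$ at $z$, then*
$$\|g-A(z-\theta^*)\|\le2w\delta,\qquad|\langle g,z-\theta^*\rangle-2f|\le2w\delta^2 .$$

### 3.2 Screened History: Keep Only New Directions

We probe random points near $x$ and store selected vectors $y=g/\delta$ as the columns of a matrix $Y$. A vector is selected when $y^TGy$ is large, where
$$G=(I+YY^T/\gamma^2)^{-1}.$$
By the Sherman–Morrison formula, appending $y$ changes $G$ exactly as Eq (2) does with $s=\gamma^2Gy/(\gamma^2+y^TGy)$. Thus $G$ is an L-BFGS matrix, and the two-loop recursion computes $Gy$.

Let $Y_\gamma$ be $Y$ with its singular values below $\gamma$ set to zero, and let $^+$ denote the pseudoinverse. We call $Y$ *complete* if it has at least $r$ singular values of size at least $\gamma$. Appending columns preserves completeness.

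> **Algorithm 1: Correct$(x,\delta,T)$**
>
> 1. Start with an empty matrix $Y$, an empty vector $c$, and $G=I$.
> 2. Repeat $T$ times:
>    - **Probe:** draw $u$ uniformly from the unit ball. Run one iteration at $x+\delta u$ to get $(f,g)$, and put $y=g/\delta$.
>    - **Screen:** if $y^TGy\ge\sigma^2/2$ and $Y$ has fewer than $M$ columns, append $y$ to $Y$, append $2f/\delta-\langle g,u\rangle$ to $c$, and update $G$.
> 3. Return $x'=x-(Y_\gamma^T)^+c$.

**Analysis -** Put $K=5\sqrt r/\gamma$. For fixed $\tau$, the product $K\Lambda$ is polynomial in $b$, $\kappa$ and $d$.

**Lemma 3.** *Assume AS 2–3, that each $\ell_i$ is $C^2$, and that $M\ge\lfloor(1+\tau)r\rfloor$. Let $\theta^*\in S$ be nearest to $x$. Suppose $\delta>0$, $D(x)\le\delta$ and $Kw\le1$, where $w=w(x,\delta)$. Then:*

*(a) At most $(1+\tau)r$ probes are stored.*

*(b) While $Y$ is incomplete, each probe is stored with conditional probability at least $(1-\tau)^2q$.*

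*(c) If the final $Y$ is complete, then $\|x'-\theta^*\|\le Kw\delta$.*

### 3.3 The Complete Method

The correction is local, so we test its output and alternate it with base steps. Set
$$T_0=\Big\lceil\frac2q\log\frac{16b\kappa^2}{1-\alpha}\Big\rceil,\qquad T=\Big\lceil\frac{8M}q\Big\rceil,\qquad T_1=\Big\lceil\frac{2T_0+T+1}\tau\Big\rceil .$$
Let $F(x)$ be the largest loss observed in $T_0$ iterations at $x$.

> **Algorithm 2: vL-BFGS.** For cycles $k=0,1,\dots$:
>
> 1. **Estimate the radius:** compute $F(x_k)$ and put $\delta=\sqrt{4bF(x_k)/\mu}$.
> 2. **Correct:** let $x'=\text{Correct}(x_k,\delta,T)$, or $x'=x_k$ if $\delta=0$.
> 3. **Test:** compute $F(x')$. Move to $x'$ if $\|x'-x_k\|\le2\delta$ and $F(x')\le F(x_k)/(2b\kappa)$. Otherwise stay at $x_k$.
> 4. **Descend:** take $T_1$ base steps to obtain $x_{k+1}$.

A cycle uses at most
$$n_c=2T_0+T+T_1=O\Big(\frac{M+\log(b\kappa/(1-\alpha))}{\tau q}\Big)$$
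iterations. No parameter depends on $N$.

## 4 Theoretical Guarantees

We first give convergence rates, then show that they are optimal, and finally compare costs. All proofs are in the appendix.

### 4.1 Convergence Analysis

To quantify the superlinear rate we use one more condition.

**AS 4.** Each $\ell_i$ is $C^2$, and $\|\nabla^2\ell_i(\theta)-\nabla^2\ell_i(\theta')\|\le\rho\|\theta-\theta'\|^\nu$ for constants $\rho>0$ and $\nu\in(0,1]$.

**Theorem 1.** *Assume AS 2–3 and run Algorithm 2 from any $x_0$.*

*(a) For every $M$, we have $E\mathcal L(x_k)\le\alpha^{(1-\tau)n_ck}\mathcal L(x_0)$.*

*(b) If each $\ell_i$ is $C^2$ and $M\ge\lfloor(1+\tau)r\rfloor$, then $\mathcal L(x_k)^{1/k}\to0$ almost surely.*

*(c) If in addition AS 4 holds, then almost surely*
$$\mathcal L(x_k)\le\exp\big(-(1+\nu)^{(1/2-o(1))k}\big).$$

Part (a) recovers Eq (3) up to the factor $1-\tau$ in the exponent. By part (b), the same run eventually beats every linear rate. Algorithm 2 does not use $\rho$ or $\nu$, and it needs only an upper bound on $r$. When these constants are known, the tests can be dropped.

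**Theorem 2.** *Assume AS 2–4, $\mathcal L(x_0)\le\Delta$ and $M\ge\lfloor(1+\tau)r\rfloor$. Let $\epsilon>0$ and $\zeta\in(0,1)$. Put*
$$\delta_j=\tfrac12(K\rho)^{-1/\nu}e^{-(1+\nu)^j},\qquad t_0=\Big\lceil\frac1{1-\alpha}\log^+\frac{4\Delta}{\zeta\mu\delta_0^2}\Big\rceil,$$
*and let $k\ge0$ be the least integer with $\Lambda\delta_k^2/2\le\epsilon$. Take $t_0$ base steps. Then apply Algorithm 1 successively with radii $\delta_0,\dots,\delta_{k-1}$, each time probing until $Y$ is complete. With probability at least $1-\zeta$, this returns a point with $\mathcal L\le\epsilon$ within*
$$t_0+\Big\lceil\frac{(1+\tau)rk+2\tau^{-2}\log(2/\zeta)}{(1-\tau)^3q}\Big\rceil\tag{5}$$
*iterations.*

Here $k=\log\log(1/\epsilon)/\log(1+\nu)+O(1)$ as $\epsilon\to0$. The warmup does not depend on $\epsilon$:
$$t_0=O\Big(\frac1{1-\alpha}\Big[\frac{\log(b\kappa d/\tau)}{\nu\tau}+\log^+\frac{\Delta(\rho/\Lambda)^{2/\nu}}{\zeta\mu}\Big]\Big).$$

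### 4.2 Optimality Analysis

Fix $b$, $1\le r\le d$, $\zeta\in(0,1)$, and positive $\Lambda,\lambda,\rho,\Delta$ with $\kappa>1$. For $\nu\in(0,1]$, let $\mathcal C_\nu$ consist of all problems (1), with any $N$, that satisfy AS 1–4, have rank $r$, and have $\mathcal L(0)\le\Delta$. Define $\mathcal C_0$ in the same way without AS 4.

A *method* is any randomized rule that chooses its query points and output from the responses to earlier iterations. Let $n^*(\epsilon)$ be the least number of iterations with which some method attains $\mathcal L\le\epsilon$ with probability at least $1-\zeta$ on every problem in the class.

**Theorem 3.**

*(a) On $\mathcal C_\nu$ with $\nu\in(0,1]$, as $\epsilon\to0$,*
$$n^*(\epsilon)=(1+o(1))\,\frac{r}{q}\cdot\frac{\log\log(1/\epsilon)}{\log(1+\nu)} .$$

*(b) On $\mathcal C_0$, we have $n^*(\epsilon)=\Theta(\log(1/\epsilon))$. The same holds on every $\mathcal C_\nu$ for methods that use gradients only.*

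*(c) On each class, every method with $n$ iterations has worst-case expected loss at least $c_0(1-q)^n$, where $c_0>0$ does not depend on $n$.*

For Lipschitz Hessians and $b=1$, part (a) says that doubling the number of correct digits asymptotically costs exactly $\kappa r$ samples in the worst case.

Part (b) shows that AS 1–3 alone allow no superlinear rate that is uniform in $N$. It also rules out such a rate for mL-BFGS, SGD and Adam under AS 4, since they ignore loss values. Part (c) explains why our superlinear statements cannot be made in expectation.

### 4.3 Complexity Analysis

Each probe adds $O(Md)$ operations to the forward and backward pass. The final solve costs $O(M^2d+M^3)$ per correction. Under Theorem 2, checking completeness costs a further $O(Md+M^3)$ per stored probe. The history takes $O(Md)$ memory and can be split across nodes by coordinates. Table 1 compares the guarantees.

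**Table 1: Requirements and convergence of related methods.**

| Method | Information per step | Storage per sample | Rate |
|---|---|---|---|
| SGD, mL-BFGS | gradient, fixed batch | no | linear |
| Subsampled Newton (Meng et al., 2020) | gradient and Hessian, growing batches | no | locally quadratic |
| IQN (Mokhtari et al., 2018) | one gradient, cyclic order | yes | locally superlinear over passes |
| SuperPolyak (Charisopoulos & Davis, 2022) | exact value and subgradient | no | $O(d\log\log\frac1\epsilon)$ evaluations |
| vL-BFGS | value and gradient, any fixed batch | no | $O(\frac rq\log\log\frac1\epsilon)$ iterations, optimal |

## 5 Related Works

Linear rates under interpolation are known for SGD (Bassily et al., 2018) and stochastic BFGS (Meng et al., 2020). Liu et al. (2023) and Kassing & Kruse (2026) obtain better local factors for SGD.

Superlinear stochastic methods have relied on more information. Subsampled Newton methods enlarge their batches (Bollapragada et al., 2019; Meng et al., 2020), and Hessian averaging uses exact gradients (Na et al., 2022). Incremental methods keep a record for each sample (Mokhtari et al., 2018; Kovalev et al., 2019).

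The use of a known optimal value, with several linearizations at once, goes back to Polyak (1969). Shor (1970) combined such steps with space dilation along gradients, and our update of $G$ has this form. Stochastic Polyak steps use one linearization per iteration (Berrada et al., 2020; Loizou et al., 2021).

The closest work is the deterministic SuperPolyak method of Charisopoulos & Davis (2022). Applied to $\sqrt{\mathcal L}$, its equations are Eq (4) for the full loss. We borrow from it both the joint solution of these equations and the pairing with a linearly convergent fallback. It covers nonsmooth problems, but each evaluation needs the whole dataset, and its guaranteed local region is exponentially small in $d$. Random probing and screening let us use single samples and obtain a region of polynomial size.

The screening rule and its determinant argument adapt tools from linear bandits and online row sampling (Abbasi-Yadkori et al., 2011; Cohen et al., 2016). Information-based lower bounds for stochastic optimization are developed by Raginsky & Rakhlin (2011). Lower bounds in expectation under interpolation, of the kind in Theorem 3(c), appear in Chadha et al. (2021). We know of no earlier result like Theorem 3(a).

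## 6 Conclusion

Loss values allow a stochastic QN method to converge superlinearly at any fixed batch size, and the tuned version of vL-BFGS attains the best possible order. The superlinear guarantees need a history of at least $r$ vectors, which can be large in deep networks. Shorter histories retain the linear guarantee. The lower bounds concern freshly sampled batches and do not cover methods that choose to revisit a sample. Our analysis assumes exact arithmetic, and we have not evaluated the method experimentally.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- R. Bassily, M. Belkin, S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.
- L. Berrada, A. Zisserman, M. P. Kumar. Training neural networks for and by interpolation. ICML, 2020.
- R. Bollapragada, R. Byrd, J. Nocedal. Exact and inexact subsampled Newton methods for optimization. IMA J. Numer. Anal., 2019.
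- K. Chadha, G. Cheng, J. Duchi. Accelerated, optimal, and parallel: some results on model-based stochastic optimization. arXiv:2101.02696, 2021.
- V. Charisopoulos, D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. arXiv:1608.04636, 2016.
- S. Kassing, T. Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: a geometric approach. arXiv:2605.14663, 2026.
- D. Kovalev, K. Mishchenko, P. Richtárik. Stochastic Newton and cubic Newton methods with simple local linear-quadratic rates. arXiv:1912.01597, 2019.
- C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
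- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD. AISTATS, 2021.
- S. Y. Meng, S. Vaswani, I. Laradji, M. Schmidt, S. Lacoste-Julien. Fast and furious convergence: stochastic second-order methods under interpolation. AISTATS, 2020.
- A. Mokhtari, M. Eisen, A. Ribeiro. IQN: an incremental quasi-Newton method with local superlinear convergence rate. SIAM J. Optim., 2018.
- S. Na, M. Dereziński, M. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. arXiv:2204.09266, 2022.
- Y. Niu, Z. Fabian, S. Lee, M. Soltanolkotabi, S. Avestimehr. mL-BFGS: a momentum-based L-BFGS for distributed large-scale neural network optimization. TMLR, 2023.
- B. T. Polyak. Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys., 1969.
- M. Raginsky, A. Rakhlin. Information-based complexity, feedback and dynamics in convex programming. IEEE Trans. Inf. Theory, 2011.
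- Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. Math. Program., 2025.
- N. Z. Shor. The use of the operation of space dilatation in the minimization of convex functions. Kibernetika, 1970.

## A Appendix

Sec A.1 proves the lemmas, Sec A.2 and A.3 prove the convergence theorems, and Sec A.4 proves the lower bounds.

### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

Along the flow $\dot\theta=-\nabla\mathcal L(\theta)$, as long as $\mathcal L>0$, AS 3 gives
$$\frac d{dt}\mathcal L\le-\lambda\mathcal L,\qquad\frac d{dt}\sqrt{\mathcal L}\le-\frac{\sqrt\lambda}2\|\dot\theta\|.$$
The trajectory from $x$ therefore has length at most $2\sqrt{e^{-\lambda t}\mathcal L(x)/\lambda}$ after time $t$, and it converges to a point of $S$. Taking $t=0$ gives $\mathcal L\ge\frac\mu2D^2$. The convergence is locally uniform in $x$, so $S$ is a continuous image of $\mathbb R^d$ and is connected. Each $\ell_i$ and its gradient vanish on $S$, so AS 2 gives $\ell_i\le\frac\Lambda2D^2$.

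Let $\theta^*\in S$, and let $v$ be a unit eigenvector of $\nabla^2\mathcal L(\theta^*)$ with eigenvalue $a>0$. At $\theta^*+tv$, AS 3 reads $a^2t^2\ge\mu at^2+o(t^2)$, so $a\ge\mu$. This gap makes the rank locally constant on $S$, hence constant.

Now let $\theta^*$ be nearest to $x$ and let $v$ lie in the kernel. Then $\mathcal L(\theta^*+tv)=o(t^2)$, so $D(\theta^*+tv)=o(|t|)$. Hence $\|x-\theta^*\|\le\|x-\theta^*-tv\|+o(|t|)$ for both signs of $t$. This forces $\langle x-\theta^*,v\rangle=0$. Taking $x\notin S$ also shows that $r\ge1$. ∎

#### A.1.2 Proof of Lemma 2

Put $v=z-\theta^*$, so $\|v\|\le2\delta$. Let $A_t$ be the mini-batch Hessian at $\theta^*+tv$, so $\|A_t-A\|\le w$. Taylor's formula gives $g=\int_0^1A_tv\,dt$ and $f=\int_0^1(1-t)v^TA_tv\,dt$. The first bound follows at once. The second follows from
$$\langle g,v\rangle-2f=\int_0^1(2t-1)\,v^T(A_t-A)v\,dt$$
and $\int_0^1|2t-1|\,dt=1/2$. ∎

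#### A.1.3 A Sampling Lemma

**Lemma 4.** *Let $a_1,\dots,a_N\in[0,\kappa a]$ have mean at least $a>0$, and let $t\in(0,1)$. Their mini-batch average is at least $ta/b$ with probability at least $(1-t)q$.*

*Proof.* For a uniform index $i$, we have $a\le ta+\kappa a\,P(a_i\ge ta)$. Hence $P(a_i\ge ta)\ge(1-t)/\kappa$. One such index in the batch suffices. The function $p\mapsto1-(1-p)^b$ is increasing, concave and zero at $0$, which gives the claim. ∎

#### A.1.4 Proof of Lemma 3

Let $V$ be the range of $\nabla^2\mathcal L(\theta^*)$, and let $\Pi$ be the orthogonal projector onto $V$. By Lemma 1, $h=x-\theta^*\in V$. The matrices $\nabla^2\ell_i(\theta^*)$ are positive semidefinite and their average vanishes on $V^\perp$, so their ranges lie in $V$. By AS 2 and Lemma 2, every probe satisfies
$$\|y\|\le2\Lambda,\qquad\|y-A(h/\delta+u)\|\le2w,\qquad\|(I-\Pi)y\|\le2w,\tag{6}$$
where $A$ is its mini-batch Hessian at $\theta^*$. Also, $Kw\le1$ gives $2w\le\gamma\le\sigma$.

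**(a)** Ignore the cap $M$, and suppose that $m$ probes have been stored. Let $B=G^{-1}$. Each stored probe multiplies $\det B$ by
$$1+y^TGy/\gamma^2\ge\sigma^2/(2\gamma^2)=8R^{2/\tau}.$$
By Fischer's inequality, $\det B$ is at most the product of the determinants of its diagonal blocks on $V$ and $V^\perp$. Apply the AM–GM inequality to the first block and $\det(I+X)\le e^{\operatorname{tr}X}$ to the second. With Eq (6) and $2\Lambda/\gamma=R^{1+1/\tau}$, this gives
$$8^mR^{2m/\tau}\le\Big(1+\frac{4m\Lambda^2}{r\gamma^2}\Big)^re^m\le R^{2r(1+1/\tau)}e^{2m}.$$
Since $e^2<8$, we get $m\le(1+\tau)r$. In particular, the cap never rejects a probe.

**(b)** Suppose $Y$ is incomplete. By the Courant–Fischer theorem, some unit $v\in V$ has $\|Y^Tv\|<\gamma$. Then $v^TBv\le2$, and the Cauchy–Schwarz inequality gives $y^TGy\ge\langle v,y\rangle^2/2$. It therefore suffices that $|\langle v,y\rangle|\ge\sigma$.

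Apply Lemma 4 to $a_i=v^T\nabla^2\ell_i(\theta^*)v$ with $a=\mu$. With probability at least $(1-\tau)q$, the batch has $\|Av\|\ge v^TAv\ge\tau\mu/b$.

The vector $u$ is independent of the batch. Its component along any unit vector has density at most $\Gamma(\frac d2+1)/(\sqrt\pi\,\Gamma(\frac{d+1}2))\le\sqrt d$. Given such a batch,
$$P\big(|\langle Av,h/\delta+u\rangle|<2\sigma\big)\le\frac{4\sigma\sqrt d}{\tau\mu/b}=\tau .$$
Outside this event, Eq (6) gives $|\langle v,y\rangle|\ge2\sigma-2w\ge\sigma$.

**(c)** Let $Y$ have $m\le5r/4$ columns. Eq (6) and Lemma 2 give
$$\|(I-\Pi)Y\|\le2w\sqrt m<\gamma,\qquad\|c-Y^Th\|\le2w\delta\sqrt m .$$
The first bound shows that at most $r$ singular values reach $\gamma$. A complete $Y$ therefore has exactly $r$ of them. Let $\Pi'$ project onto their left singular vectors. Then $\Pi'=YY_\gamma^+$ and $\|Y_\gamma^+\|\le1/\gamma$, so
$$x'-\theta^*=(I-\Pi')h-(Y_\gamma^T)^+(c-Y^Th).$$
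The projectors $\Pi$ and $\Pi'$ have equal rank. Hence $\|(I-\Pi')\Pi\|=\|(I-\Pi)\Pi'\|$, both being the sine of the largest principal angle. This norm is at most $2w\sqrt m/\gamma$. Since $h\in V$ and $\|h\|\le\delta$, we conclude that
$$\|x'-\theta^*\|\le4w\delta\sqrt m/\gamma\le Kw\delta .\qquad∎$$

### A.2 Proof of Theorem 1

If some $x_k$ lies in $S$, the algorithm stays there and the claims hold from then on. Let $\mathcal F_k$ denote the history before cycle $k$.

By Lemma 1, we always have $F(x)\le\frac\Lambda2D(x)^2\le\kappa\mathcal L(x)$. In particular, $\delta\le\sqrt{2b\kappa}\,D(x_k)$. Call $F(x)$ *reliable* if $F(x)\ge\mathcal L(x)/(2b)$. By Lemma 4 with $t=1/2$, it is unreliable with conditional probability at most
$$e^{-qT_0/2}\le\frac{1-\alpha}{16b\kappa^2}.$$

**Linear rate.** If $x'$ is accepted and $F(x')$ is reliable, then
$$\mathcal L(x')\le2bF(x')\le F(x_k)/\kappa\le\mathcal L(x_k).$$
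Every accepted $x'$ has $D(x')\le D(x_k)+2\delta\le4\sqrt{b\kappa}\,D(x_k)$, and so $\mathcal L(x')\le16b\kappa^2\mathcal L(x_k)$. The expected loss after the test is therefore at most $(2-\alpha)\mathcal L(x_k)\le\mathcal L(x_k)/\alpha$. By Eq (3),
$$E[\mathcal L(x_{k+1})\mid\mathcal F_k]\le\alpha^{T_1-1}\mathcal L(x_k).\tag{7}$$
Since $T_1-1\ge(1-\tau)n_c$, part (a) follows.

**Superlinear rate.** An accepted correction has length at most $2\sqrt{2b\kappa}\,D(x_k)$, and a base step from $\theta$ has length at most $\eta\Xi\Lambda D(\theta)$. Hence $\|x_{k+1}-x_k\|\le C\sqrt{\mathcal L(x_k)}$ for a constant $C$. By part (a), these lengths have summable expectations, so $x_k$ converges almost surely to a point of $S$. The Hessians are uniformly continuous on compact sets, and therefore
$$w_k:=w\big(x_k,\sqrt{2b\kappa}\,D(x_k)\big)\to0\quad\text{almost surely}.$$

Condition on $\mathcal F_k$ and suppose $2b\kappa Kw_k\le1$. With probability at least $15/16$, $F(x_k)$ is reliable. Then $D(x_k)\le\delta$ and Lemma 3 applies. The expected number of probes made while $Y$ is incomplete is at most $M/((1-\tau)^2q)\le2M/q$. By Markov's inequality, the final $Y$ is complete with probability at least $3/4$. In that case $\|x'-x_k\|\le2\delta$ and
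$$\max\{F(x'),\mathcal L(x')\}\le\tfrac\Lambda2(Kw_k\delta)^2=2b\kappa K^2w_k^2F(x_k)\le\frac{F(x_k)}{2b\kappa}.$$
Thus $x'$ is accepted. By Eq (3) and Markov's inequality, the base steps multiply the loss by at most $4$ with probability at least $3/4$. Altogether, with probability at least $135/256>1/2$,
$$\varrho_k:=\frac{\mathcal L(x_{k+1})}{\mathcal L(x_k)}\le8b\kappa^2K^2w_k^2,\tag{8}$$
where $0/0=0$.

Call cycle $k$ *good* if Eq (8) holds or $2b\kappa Kw_k>1$. Each cycle is good with conditional probability at least $1/2$. By the strong law for bounded martingale differences, good cycles have lower density at least $1/2$ almost surely. Since $w_k\to0$, all but finitely many of them satisfy Eq (8), so $\varrho_k\to0$ along good cycles.

By Eq (7), $2^{-k}\prod_{j<k}\max(1,\varrho_j)$ is a nonnegative supermartingale. It is therefore bounded by an almost surely finite random variable $C'$, and
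$$\mathcal L(x_k)\le C'2^k\mathcal L(x_0)\prod_{j<k,\ j\text{ good}}\min(1,\varrho_j).$$
Taking $k$-th roots proves part (b).

**Order of convergence.** Put $X_k=\log(1/\mathcal L(x_k))$, so $X_k/k\to\infty$. Markov's inequality and the Borel–Cantelli lemma give $\varrho_k\le k^2$ eventually. Hence $X_{k+1}\ge(1-o(1))X_k$ in every cycle.

Under AS 4, Lemma 1 gives $w_k^2\le C\mathcal L(x_k)^\nu$. By Eq (8), $X_{k+1}\ge(1+\nu-o(1))X_k$ along good cycles. Their lower density is at least $1/2$, so $\liminf k^{-1}\log X_k\ge\frac12\log(1+\nu)$. This is part (c). ∎

### A.3 Proof of Theorem 2

By Eq (3), Lemma 1 and Markov's inequality, the warmup ends with $D>\delta_0$ with probability at most $2\alpha^{t_0}\Delta/(\mu\delta_0^2)\le\zeta/2$. Suppose it ends with $D\le\delta_0$. For every $x$,
$$Kw(x,\delta_j)\le K\rho(2\delta_j)^\nu=e^{-\nu(1+\nu)^j}=\delta_{j+1}/\delta_j\le1 .$$
By induction and Lemma 3(c), the correction with radius $\delta_j$ returns a point with $D\le\delta_{j+1}$. The final loss is therefore at most $\Lambda\delta_k^2/2\le\epsilon$.

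At most $(1+\tau)rk$ probes are stored in total. Until the run ends, each probe is stored with conditional probability at least $q'=(1-\tau)^2q$. Let $n$ be the second term of Eq (5). Then $(1+\tau)rk\le(1-\tau)q'n$. By the Chernoff bound, the run is unfinished after $n$ probes with probability at most
$$P\big(\mathrm{Bin}(n,q')\le(1-\tau)q'n\big)\le e^{-\tau^2q'n/2}\le\zeta/2 .\qquad∎$$

### A.4 Proof of Theorem 3

The upper bound in (a) follows from Theorem 2 by letting $\epsilon\to0$ and then $\tau\to0$. The upper bounds in (b) follow from Eq (3) with $\hat H=I$ and Markov's inequality.

For the lower bounds we take $d=r$, since the losses can ignore extra coordinates. Fix $\nu\in[0,1]$, $\beta\in(0,1/2]$, a rational $p\in(1/\kappa,1)$, and a method with $n$ iterations. Constants $C$ may change between lines. They depend on the class, $b$, $p$ and $\beta$, but not on $n$, $N$ or the method.

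#### A.4.1 A Random Problem

Define the complex-valued functions
$$\varphi(t)=\frac{e^{\mathrm it}}{1+e^{-\nu t}},\qquad\psi(h)=\|h\|^2\varphi(\log\|h\|),\qquad\psi(0)=0 .$$
The derivatives of $\varphi$ up to order three are bounded by $C|\varphi|$, and $|\varphi'|\ge|\varphi|$. Also, $|\varphi(\log s)|$ lies between $\frac12\min(1,s)^\nu$ and $\min(1,s)^\nu$. For $s=\|h\|>0$, it follows that
$$\|\nabla^j\psi(h)\|\le Cs^{2-j}\min(1,s)^\nu\quad(0\le j\le3),\tag{9}$$
$$|\nabla\psi(h)^Th-2\psi(h)|=s^2|\varphi'(\log s)|\ge\tfrac12s^2\min(1,s)^\nu .\tag{10}$$

By Eq (9), $\nabla\psi$ is Lipschitz. For $\nu>0$, $\psi$ is $C^2$ and its Hessian is $\nu$-Hölder. To check the latter at points $h,h'$, use $j=2$ if $\|h-h'\|\ge\frac12\max(\|h\|,\|h'\|)$. Otherwise integrate the bound for $j=3$ along the segment.

Draw $\theta^*$ uniformly from the ball of radius $\min(1,\sqrt{2\Delta/\mu})$ about the origin, and write $h=\theta-\theta^*$. Choose $N$ with $pN$ an even integer. Let $(1-p)N$ losses be identically zero. The others form $pN/2$ pairs
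$$\ell^\pm(\theta)=\frac\mu{2p}\|h\|^2\pm\varsigma\Big(\tfrac12h^TWh+\operatorname{Re}\big(\omega\psi(h)\big)\Big).$$
For each pair, $W$ is uniform among symmetric matrices of operator norm at most one, and $\omega$ is uniform in the complex unit disc. All these draws are independent.

Since $\mu/p<\Lambda$, a small constant $\varsigma>0$ makes each $\ell^\pm$ both $\Lambda$-smooth and $\frac\mu{2p}$-strongly convex, with minimum $0$ at $\theta^*$. It also ensures AS 4 when $\nu>0$. The perturbations cancel in pairs, so $\mathcal L=\frac\mu2\|h\|^2$. Every realization thus belongs to $\mathcal C_\nu$, and it suffices to bound the performance averaged over this random problem.

With probability $(1-p)^{bn}$, only zero losses are sampled. Given this event, the output is independent of $\theta^*$, so its expected loss is at least $c_0=\frac\mu2E\|\theta^*\|^2$. Letting $p\downarrow1/\kappa$ proves part (c).

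#### A.4.2 The Law of the Responses

Some pair is hit twice with probability at most $(nb)^2/N$, which we make arbitrarily small by increasing $N$. Condition on the seed of the method and on an index sequence that hits no pair twice.

Call an iteration *active* if its batch contains a nonzero loss, and let $n_a$ be the number of active iterations. The other responses are zero. Number the active iterations $j=1,2,\dots$, with query $z_j$ and response $(f_j,g_j)$. Extend this sequence indefinitely by querying the output, each time with a batch holding one new independent nonzero loss. Then $z_j$ is a function of the earlier responses, and the output is $z_{n_a+1}$.

Put
$$s_j=\|z_j-\theta^*\|,\qquad m_j=\min(1,\|g_j\|),\qquad\hat m_j=\min_{i\le j}m_i,\qquad\hat m_0=1 .$$
Strong convexity, smoothness and Eq (9) give a constant $C_1\ge1$ such that
$$s_j/C_1\le\|g_j\|\le C_1s_j,\qquad0\le f_j\le C_1\|g_j\|^2,\tag{11}$$
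$$|\langle g_j,z_j-\theta^*\rangle-2f_j|\le C_1\|g_j\|^2m_j^\nu .\tag{12}$$

**Lemma 5.** *Almost surely $s_j>0$. Given $\theta^*$ and the earlier responses, $g_j$ has density at most $Cs_j^{-r}$, and $(f_j,g_j)$ has density at most $Cs_j^{-r-2}\min(1,s_j)^{-\nu}$.*

*Proof.* Suppose $s_j>0$. Condition further on all nonzero losses in the batch except one, whose parameters are $(W,\omega)$. The defect $\langle g_j,z_j-\theta^*\rangle-2f_j$ does not depend on $W$ and is a real affine function of $\omega$. By Eq (10), its density is at most $Cs_j^{-2}\min(1,s_j)^{-\nu}$.

Given $\omega$, the gradient is a fixed vector plus $\pm(\varsigma/b)W(z_j-\theta^*)$. The law of $W$ is invariant under orthogonal conjugation, and its first column has bounded density. Hence the gradient has conditional density at most $Cs_j^{-r}$.

Multiplying the two bounds controls the joint density of the defect and the gradient. This pair is a linear image of $(f_j,g_j)$ with Jacobian of absolute value $2$, which proves the density claims.

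Finally, by induction, $\theta^*$ and the first $j-1$ responses have a joint density. Since $z_j$ is a function of those responses, $P(z_j=\theta^*)=0$. ∎

The next lemma limits how well the responses can localize $\theta^*$.

**Lemma 6.** *For a suitable constant $C_2$, put $Z_t=C_2^t\,\hat m_t^{-\beta}\prod_{j\le t}m_j^{-\nu}$. Let $\Omega_t$ be a set that is determined by the first $t$ responses and contains $\theta^*$ almost surely. Then for all $\vartheta>0$,*
$$P\big(Z_t\operatorname{vol}(\Omega_t)\le\vartheta\big)\le C\vartheta .$$

*Proof.* The earlier responses determine the number
$$\bar s_j=\min\Big\{\|z_j\|+1,\ \min_{i<j}\big(\|z_j-z_i\|+C_1\|g_i\|\big)\Big\}.$$
By Eq (11) and the triangle inequality, $s_j\le\bar s_j\le s_j+C\hat m_{j-1}$. Since $\hat m_j=\min(\hat m_{j-1},\|g_j\|)$, this gives $\bar s_j/\|g_j\|\le C\hat m_{j-1}/\hat m_j$.

Define a reference law $Q$ on responses that does not involve $\theta^*$. Under $Q$, the $j$-th response has conditional density
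$$c_\beta\,\bar s_j^{-\beta}\|g\|^{\beta-r-2}\quad\text{on}\quad\{0<\|g\|\le C_1\bar s_j,\ \ 0\le f\le C_1\|g\|^2\}.$$
Integrating over $f$ and then in polar coordinates shows that the normalizer $c_\beta$ does not depend on $\bar s_j$.

By Eq (11), the true response lies in this region. By Lemma 5, the ratio of its true conditional density to the reference density is at most
$$Cm_j^{-\nu}(\bar s_j/\|g_j\|)^\beta\le C_2m_j^{-\nu}(\hat m_{j-1}/\hat m_j)^\beta .$$
The product of these bounds over $j\le t$ is $Z_t$. The prior density of $\theta^*$ is bounded, and $Z_t$ depends only on the responses. Integrating $\theta^*$ over $\Omega_t$ therefore gives
$$P\big(Z_t\operatorname{vol}(\Omega_t)\le\vartheta\big)\le C\,E_Q\big[Z_t\operatorname{vol}(\Omega_t)\,\mathbf 1\{Z_t\operatorname{vol}(\Omega_t)\le\vartheta\}\big]\le C\vartheta .\qquad∎$$

From now on $\vartheta$ is a small constant, and constants $C'$ may also depend on it. We choose $\vartheta$ and $N$ so that all exceptional events together have probability less than $1-\zeta$.

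#### A.4.3 Proof of Part (b)

Take $\nu=0$, $\beta=1/2$ and $t=n+1$. By Eq (11), $\theta^*$ lies in a ball $\Omega_t$ of radius $C_1\hat m_t$. Its center is the query with the smallest gradient, or the origin if $\hat m_t=1$. Then
$$Z_t\operatorname{vol}(\Omega_t)\le C^t\hat m_t^{r-1/2}\le C^t\hat m_t^{1/2}.$$
By Lemma 6, $\hat m_t\ge\vartheta^2C^{-2t}$ except with probability $O(\vartheta)$. The output is among the first $t$ queries, so its loss is at least $\mu\hat m_t^2/(2C_1^2)$. Success with probability $1-\zeta$ thus requires $n=\Omega(\log(1/\epsilon))$.

For a method that uses gradients only, take the problem with the given $\nu>0$. Replace each $f_j$ by a number drawn uniformly from $[0,\|g_j\|^2]$ with fresh randomness. The method is unaffected. Eq (11) still holds, and Lemma 5 now holds with exponent $\nu=0$. Lemma 6 and the preceding paragraph use nothing else, so the same lower bound follows.

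#### A.4.4 Proof of Part (a)

Let $\nu>0$. Group the active iterations into blocks $J_k=\{(k-1)r+1,\dots,kr\}$. Let $d_k$ be the absolute determinant of the unit vectors $g_j/\|g_j\|$, $j\in J_k$.

The number $d_k$ is the product of the distances from each unit vector to the span of its predecessors in the block. The vector $g_j/s_j$ has bounded norm by Eq (11) and bounded conditional density by Lemma 5. Each distance is therefore below $a$ with probability at most $Ca$. Hence
$$P(d_k\le a^r)\le Ca\qquad(a>0).\tag{13}$$

Let $\Omega_{kr}$ be the set of points in the unit ball that satisfy Eq (12), in place of $\theta^*$, for all $j\in J_k$. Its width along $g_j$ is at most $\min(2,2C_1\|g_j\|m_j^\nu)\le2C_1m_j^{1+\nu}$. Therefore
$$\operatorname{vol}(\Omega_{kr})\le Cd_k^{-1}\prod_{j\in J_k}m_j^{1+\nu}.$$

Apply Lemma 6 and Eq (13) at level $\vartheta2^{-k}$, and sum over $k$. Except with probability $C\vartheta$, every $k\ge1$ satisfies
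$$(\vartheta2^{-k})^{r+1}\le C^k\,\hat m_{kr}^{-\beta}\prod_{j\le kr}m_j^{-\nu}\prod_{j\in J_k}m_j^{1+\nu}.$$
Put $\Sigma_k=\sum_{j\le kr}\log(1/m_j)$, and note that $\log(1/\hat m_{kr})\le\Sigma_k$. Taking logarithms gives
$$(1+\nu)(\Sigma_k-\Sigma_{k-1})\le(\nu+\beta)\Sigma_k+C'k .$$
With $\chi=(1+\nu)/(1-\beta)>1$, this becomes $\Sigma_k\le\chi\Sigma_{k-1}+C'k$. Since $\Sigma_0=0$, we obtain $\Sigma_k\le C'\chi^k$. The output has loss at least $\mu m_{n_a+1}^2/(2C_1^2)$, so
$$\log\big(1/\mathcal L(z_{n_a+1})\big)\le C'\chi^{n_a/r}.$$

We now remove the conditioning on the indices. The count $n_a$ is binomial with success probability $q_p=1-(1-p)^b$. By Chebyshev's inequality, $n_a\le(1+\beta)q_pn+C'$ except with probability $\vartheta$. A method that succeeds with probability $1-\zeta$ must therefore satisfy
$$\log\log\frac1\epsilon\le\frac{(1+\beta)q_p\,n}{r}\log\frac{1+\nu}{1-\beta}+C' .$$
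Let $\epsilon\to0$, and then let $\beta\downarrow0$ and $p\downarrow1/\kappa$. This yields
$$\liminf_{\epsilon\to0}\frac{n^*(\epsilon)}{\log\log(1/\epsilon)}\ge\frac r{q\log(1+\nu)},$$
which matches the upper bound. ∎
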